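\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\bi}{\mathbf{i}}

\title{A Sharp Threshold for Robustly Learning\\ Single Neurons on the Hypercube}
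\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a single neuron from corrupted labels when the examples lie on the Boolean
hypercube. Diakonikolas, Kane, Ren and Sun proved that, for arbitrary marginals, efficient
Statistical Query (SQ) algorithms cannot approximate the optimal squared error within a constant
factor, even under Massart noise. They asked whether this is possible for simple discrete
marginals, such as the uniform one. We show that it is, with any factor larger than one. For every
fixed $\gamma>0$, our algorithm runs in time $\poly(d,1/\eps)$ and achieves squared error
$(1+\gamma)\opt+\eps$. The labels are bounded but otherwise arbitrary, and $\opt$ ranges over all
weights, all biases and all monotone activations. The marginal may be any unknown Ising model whose
spectral width is at most a constant $\kappa<1$ and whose coordinates have variance bounded below.
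The threshold $1$ is sharp: for every $\kappa>1$, constant factor approximation is SQ-hard already
for a ReLU with Massart noise under a known Ising model of spectral width at most $\kappa$. The main
tool is an algorithmic entropy bound, by which conditioning on an event of probability $1/K$
visibly affects only $O(\log K)$ directions.
\end{abstract}

\section{Introduction}\label{sec:intro}

A single neuron is a function $x\mapsto f(w\cdot x+b)$, where $f:\R\to\R$ is the activation, $w$ is
the weight vector and $b$ is the bias. It is the basic unit of a neural network, and the first test
case for any theory of learning networks from noisy data. Given i.i.d.\ examples $(x,y)$ from a
distribution $\D$, the learner must output an efficiently computable hypothesis $h$ with small
squared error $\E[(h(x)-y)^2]$. The benchmark $\opt$ is the infimum of this error over a class of
neurons.

\begin{definition}[Approximate Learning]\label{def:learning}
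A learner is \emph{$\alpha$-approximate} if, given $\eps>0$, it outputs with probability at least
$2/3$ a hypothesis with squared error at most $\alpha\cdot\opt+\eps$. In the \emph{agnostic} model,
the conditional distribution of $y$ given $x$ is arbitrary. In the \emph{$\eta$-Massart} model,
where $\eta<1/2$, some neuron $g$ in the class satisfies $\Pr[y\ne g(x)\mid x]\le\eta$ for every $x$.
\end{definition}

Some assumption on the marginal distribution of $x$ is needed. Diakonikolas, Kane, Ren and
Sun~\cite{DKRS22} ruled out efficient $O(1)$-approximate Statistical Query (SQ) learners for ReLUs
and many other activations, even with Massart noise and examples on the hypercube.

Most positive results concern continuous marginals. Under the Gaussian distribution, a constant
factor is achievable for monotone Lipschitz activations~\cite{ZWDD25}, even unknown
ones~\cite{WZDD25}, and Liu, Wang and Yan~\cite{LWY27} obtain the factor $1+\gamma$ for ReLU
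networks of fixed size. For classification under log-concave distributions, Diakonikolas, Kane and
Ma~\cite{DKM26} obtain the factor $1+\gamma$ in time quasi-polynomial in $1/\eps$.

Less is known for discrete marginals, where a hyperplane can carry constant probability. The results
of~\cite{DPT21,WZDD23} apply to some discrete distributions, but they need a ReLU-like neuron that
is active on a substantial part of the space. For the threshold activation under the uniform
distribution, Chandrasekaran, Klivans, Stavropoulos and Vasilyan~\cite{CKSV25} achieve error
$\opt^{\Omega(1)}+\eps$ in polynomial time and leave other activations open. Diakonikolas,
Iakovidis and Ma~\cite{DIM26} improve this to $\widetilde O(\opt)+\eps$. Under several families of
high-temperature Ising models, polynomial regression learns halfspaces to error $\opt+\eps$ in time
$d^{\widetilde O(1/\eps^2)}$~\cite{CGMV26}. The closing section of~\cite{DKRS22} asks whether simple
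discrete marginals allow a constant factor for single neurons. We address this question in a broader
form:
\begin{center}
\emph{Which distributions on the hypercube admit an efficient\\ $O(1)$-approximate learner for a
single neuron?}
\end{center}

\subsection{Our Results}\label{ssec:results}

We locate the boundary within the standard family of dependent distributions on the hypercube.

\begin{definition}[Ising Model]
The Ising model with symmetric interaction matrix $J$ and external field $\theta\in\R^d$ is the
distribution $\nu(x)\propto\exp(x^TJx/2+\theta\cdot x)$ on $\{\pm1\}^d$. Its \emph{spectral width}
is $\lambda_{\max}(J)-\lambda_{\min}(J)$.
\end{definition}

The uniform distribution has spectral width $0$. If $\theta=0$, then every coordinate has
variance~$1$. Our main result is a polynomial-time approximation scheme.

\begin{theorem}[Approximation Scheme for Single Neurons]\label{thm:main}
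Fix $\kappa<1$ and $\sigma,\gamma>0$. Let $\D$ be any distribution on $\{\pm1\}^d\times[-L,L]$ whose
marginal is an unknown Ising model of spectral width at most $\kappa$, in which every coordinate has
variance at least $\sigma^2$. There is an algorithm that uses $\poly(d,L,1/\eps)$ examples and time,
and with high probability outputs a hypothesis $h$ with
\[
\E[(h(x)-y)^2]\le(1+\gamma)\inf_{f,w,b}\E[(f(w\cdot x+b)-y)^2]+\eps\;.
\]
The infimum is over all monotone $f:\R\to\R$, all $w\in\R^d$ and all $b\in\R$.
\end{theorem}

The uniform case answers the question of~\cite{DKRS22}, with adversarial labels in place of Massart
noise. The activation need not be known or continuous, and the running time does not depend on the
weights. The same algorithm handles non-monotone activations such as GELU, and ReLU networks of
constant size (Theorem~\ref{thm:general}). Some factor larger than one is unavoidable, since error
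$\opt+\eps$ is SQ-hard already for halfspaces under the uniform distribution~\cite{DFTWW15}.

Our second result shows that the condition on the spectral width cannot be relaxed.

\begin{theorem}[SQ Hardness beyond the Threshold]\label{thm:hard}
Let $f$ satisfy $f(u)=0$ for $u<0$ and $f(u_0)=1$ for some $u_0\ge0$, as the ReLU does. Fix
$\kappa>1$, $\eta\in(0,1/2)$ and $\alpha,c\ge1$. There is a constant $\eps>0$ and, for infinitely
many $d$, an Ising model $\nu$ on $\{\pm1\}^d$ with zero field and spectral width at most $\kappa$,
such that the following holds. Any SQ algorithm that learns a neuron with activation $f$ under
$\nu$, with $\eta$-Massart noise, to squared error $\alpha\cdot\opt+\eps$ needs more than $d^c$
queries or tolerance below $d^{-c}$. This holds even though $\nu$ is known and the labels are
bounded by a constant.
\end{theorem}

Thus the approximation factor jumps from $1+\gamma$ to unbounded as the spectral width crosses $1$.
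The same threshold governs sampling from Ising models~\cite{EKZ22,Kun24,GKK24} and learning to sample
from them~\cite{RV26}.

\subsection{Technical Overview}\label{ssec:techniques}

Squared error is a mixture, over thresholds, of weighted classification errors~\cite{EGJK16}, and
thresholding a monotone neuron gives a halfspace. Agnostic boosting~\cite{KK09} then reduces
Theorem~\ref{thm:main} to weak learning of halfspaces under an arbitrary distribution $\mu\le K\nu$,
where $\nu$ is the marginal and $K=\poly(d/\eps)$. This use of boosting follows the weak partial
learners of~\cite{DKM26}. It remains to approximate an unknown halfspace to constant accuracy under
$\mu$. We can afford to guess $O(\log K)$ bits about it, for example by searching a subspace of
dimension $O(\log K)$. The search in~\cite{DKM26} has polylogarithmic dimension, which is the source
of its quasi-polynomial running time. It also relies on log-concavity being preserved by convex
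conditioning, which has no analogue on the hypercube.

To find a subspace of the right dimension, we compare $X\sim\mu$ with an independent $X'\sim\nu$. If
$\mu=\nu$, then $X-X'$ has mean zero given a noisy copy of $X+X'$. In general, this conditional mean
has expected squared norm $O(\log K)$. The proof combines the entropy proof of Chang's
inequality~\cite{IMR14} with an exchangeability identity in the style of Stein~\cite{Ste86}. Hence
the conditional mean is small outside $O(\log K)$ directions, and we can find those directions by
least squares. If $v\cdot X$ is concentrated near a point, then either $v$ has a large coordinate or
the identity fails along $v$. In both cases we can guess a vector correlated with $v$.

This recovers the weights only to constant relative accuracy. On the hypercube, $\mu$ may be
exponentially close to the separating hyperplane, and we cannot pay for one guess at each scale.
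Fortunately, concentration can be tested from samples. We keep a list of $O(\log K)$ affine
functions that are concentrated under $\mu$, and improve it by the exchange method for determinant
maximization (see~\cite{MSTX19}). The entropy bound shows that some member of the list is always
nearly redundant. Once the list reaches the right scale, we either approximate the whole halfspace
or classify a constant fraction of $\mu$ and recurse on the rest. Classifying in rounds, and the fact
that a dense subset of the hypercube has few directions of small variance, are also used
in~\cite{DIM26}. Here the number of rounds is constant.

For Theorem~\ref{thm:hard}, we start from the periodic hidden junta and the Veronese embedding
of~\cite{DK22,DKRS22}. In those constructions the marginal depends on the hidden neuron, so we first
give a variant with a fixed marginal. We then simulate each Veronese coordinate by a slightly
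supercritical Curie--Weiss block, a gadget that is also used in~\cite{GKK24}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $|v|$ for the Euclidean norm, $P_U$ for the orthogonal projection onto $U$, and
$\|T\|_q=(\E|T|^q)^{1/q}$. The weight vector of an affine function $t$ is $w_t$. We write $[a]_L$ for
$a$ clipped to $[-L,L]$, and $\bi=\sqrt{-1}$. Let $\mathcal C_k$ be the class of $\pm1$-valued
functions of $k$ halfspaces.

\paragraph{Regular and Dense Distributions}
The algorithm uses only the following properties of the marginal. We verify them for Ising models in
Section~\ref{ssec:ising}.

\begin{definition}[Regular Distribution]\label{def:regular}
Let $B\ge1$ and $s:(0,1)\to(0,1)$. A distribution $\nu$ on $\{\pm1\}^d$ is \emph{$(B,s)$-regular} if
the following hold for independent $X,X'\sim\nu$ and $G\sim N(0,I)$.
\begin{enumerate}[label=(R\arabic*)]
\item $\cov(X)\succeq I/B$, and $\E[e^{v\cdot(X-\E X)}]\le e^{B|v|^2}$ for all $v$.
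\item $\E[e^{v\cdot(X-X')}\mid X+X'+BG=z]\le e^{B|v|^2}$ for all $v$ and $z$.
\item If $|v|=1$ and $\|v\|_\infty\le s(\delta)$, then $\Pr[|v\cdot X-a|\le s(\delta)]\le\delta$ for
all $a\in\R$.
\end{enumerate}
A distribution $\mu$ is \emph{$K$-dense} if $\mu(x)\le K\nu(x)$ for all $x$.
\end{definition}

These properties are invariant under translation. After subtracting an estimate of the mean, we may
assume that $|\E_\nu X|\le1$. Then, for unit vectors $v$, $q\ge1$, and $K$-dense $\mu$,
\begin{equation}\label{eq:moments}
\|v\cdot X\|_{L^q(\nu)}=O(\sqrt q)\;,\qquad \|v\cdot X\|_{L^q(\mu)}=O(\sqrt{q+\ln K})\;,
\end{equation}
with constants depending only on $B$. The second bound follows from the first at exponent $q+\ln K$.

\paragraph{Computational Conventions}
Throughout Sections~\ref{sec:dense} and~\ref{sec:concrete}, $\nu$ is a regular distribution from which
we can sample. Implied constants may depend on $B$, $s$ and any parameter declared constant, but not
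on $d$ or $K$. Unless stated otherwise, $K\ge d$ and $K$ exceeds a sufficiently large constant. We
put $\Delta=\ln K$. A procedure is \emph{efficient} if it uses $K^{O(1)}$ samples and arithmetic
operations. By the median of means, we can efficiently estimate $K^{O(1)}$ expectations of variables
with second moment $K^{O(1)}$, to any inverse polynomial accuracy and with failure probability
$2^{-K}$. We ignore these failures from now on.

We say that we can \emph{guess} an object with some property if an efficient randomized procedure
outputs such an object with probability $K^{-O(1)}$. The property may refer to an unknown target,
and the procedure need not recognize success. A constant number of successive guesses is again a
guess. Every procedure is stopped when it exceeds its time bound, so a wrong guess is harmless.

\paragraph{Statistical Query Algorithms}
An SQ algorithm with tolerance $\tau$ accesses $\D$ by adaptively choosing functions $\phi(x,y)$ with
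values in $[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\E_\D[\phi]$.

\section{Approximating Halfspaces under Dense Distributions}\label{sec:dense}

In this section, $\mu$ is a $K$-dense distribution from which we can sample. We take independent
$X\sim\mu$, $X'\sim\nu$ and $G\sim N(0,I)$, and set
\[
Z=X+X'+BG\;.
\]
When a unit vector $v$ is understood, we write $T=v\cdot X$ and $T'=v\cdot X'$. Our goal is the
following proposition.

\begin{proposition}[Approximation of Halfspaces]\label{prop:structure}
For every constant $\delta_0>0$ there is a constant $C$ with the following property. For any unknown
halfspace $F$, we can guess efficiently decidable sets $A_1,\dots,A_C$ for which there exists a
function
\begin{equation}\label{eq:simple}
g(x)=\sum_{j=1}^Cc_j\,\I[x\in A_j]\,e^{\bi v_j\cdot x}\;,\qquad |c_j|\le C,\quad |v_j|\le C\;,
\end{equation}
with values in $[-1,1]$ and $\E|F(X)-g(X)|\le\delta_0$.
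\end{proposition}

Only the sets are guessed. The algorithm never finds the coefficients $c_j$ or the frequencies $v_j$.

\subsection{Generic Entropy Bound}\label{ssec:entropy}

\begin{lemma}[Entropy Bound]\label{lem:entropy}
Let $K\ge2$ be arbitrary, and let $A$ be a function of $X$ with at most $K$ values. Then
$m=\E[X-X'\mid Z,A]$ satisfies $\E|m|^2\le8B\ln K$.
\end{lemma}

\begin{proof}
Let $Q$ be the law that $(X,X',G)$ would have if $\mu=\nu$. Let $Q_a$ be its actual law given $A=a$,
and let $p_a=\Pr[A=a]$. Then $Q_a\le(K/p_a)Q$, so $\KL(Q_a\|Q)\le\ln(K/p_a)$. The Gibbs variational
inequality and (R2) give, for every $v$,
\[
v\cdot m(z,a)\le\KL\big(Q_a(\cdot\mid Z=z)\,\big\|\,Q(\cdot\mid Z=z)\big)+B|v|^2\;.
\]
Taking $v=m(z,a)/(2B)$ shows that this divergence is at least $|m(z,a)|^2/(4B)$. By the chain rule,
$\E[|m|^2\mid A=a]\le4B\ln(K/p_a)$. Now average over $a$, and use that $A$ has entropy at most
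$\ln K$.
\end{proof}

We cannot compute $m$, but we can compute the part of it that a given set of features detects.

\begin{lemma}\label{lem:subspace}
Let $A$ be as above and efficiently computable. Let $\Phi=\Phi(Z,A)$ be an efficiently computable
real vector with $\E|\Phi|^4\le K^{O(1)}$, and let $K^{-O(1)}\le\tau\le1$. We can efficiently compute
a subspace $W$ of dimension $O(\Delta/\tau)$ such that, for every complex vector $c$,
\[
\big|P_{W^\perp}\E[(X-X')(c\cdot\Phi)]\big|\le\sqrt\tau\,\big(\|c\cdot\Phi\|_2+|c|\big)\;.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\E[(X-X')\Phi^T]=\E[m\Phi^T]$, let $\Sigma=\E[\Phi\Phi^T]$, and put
$H=\Gamma(\Sigma+I)^{-1}\Gamma^T$. By Cauchy--Schwarz,
\[
v^THv=\sup_{c\ne0\text{ real}}\frac{(v^T\Gamma c)^2}{\|c\cdot\Phi\|_2^2+|c|^2}\le\E[(v\cdot m)^2]\;.
\]
So $H$ has trace $O(\Delta)$. Estimating $\Gamma$ and $\Sigma$ gives a symmetric $\widehat H$ within
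$\tau/4$ of $H$ in operator norm. Let $W$ be spanned by the eigenvectors of $\widehat H$ with
eigenvalue at least $\tau/2$. By Weyl's inequality, $\dim W\le4\,\mathrm{tr}(H)/\tau$. Every unit
vector $v\perp W$ has $v^THv\le\tau$. Hence
$|P_{W^\perp}\Gamma c|^2\le\tau(\|c\cdot\Phi\|_2^2+|c|^2)$ for real $c$. For complex $c$, add the
bounds for its real and imaginary parts.
\end{proof}

The first application concerns second moments.

\begin{lemma}\label{lem:second}
There is a constant $C_1\ge1$, depending only on $B$, such that the following holds for every
$K\ge2$ and every $K$-dense $\mu$. All unit vectors $v$ in some subspace of codimension at most
$C_1\ln K$ satisfy $\var[v\cdot X]\ge1/(2B)$ and $\E[(v\cdot X)^2]\le C_1$.
\end{lemma}

\begin{proof}
Take $A$ constant, and let $\tau$ be small in terms of $B$. By Lemma~\ref{lem:entropy}, we have
$\E[(v\cdot m)^2]\le\tau$ for all unit vectors $v$ in a subspace of codimension at most
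$8B\ln K/\tau$. For such $v$ and any function $q$ of $Z$, we get
$|\E[(T-T')q]|\le\sqrt\tau\|q\|_2$. The choices $q=1$ and $q=v\cdot(Z-\E Z)$ give
\[
|\E T-\E T'|\le\sqrt\tau\;,\qquad
|\var[T]-\var[T']|\le\sqrt{\tau(\var[T]+\var[T']+B^2)}\;.
\]
The lemma follows because $|\E T'|\le1$ and $1/B\le\var[T']\le2B$.
\end{proof}

In particular, $\E[XX^T]$ has at most $C_1\Delta$ eigenvalues above $C_1$. From an estimate of this
matrix we compute a subspace $U_0$ of dimension at most $C_1\Delta$ such that
\begin{equation}\label{eq:U0}
\E[(v\cdot X)^2]\le C_2|v|^2\quad\text{for all }v\perp U_0\;,\qquad\text{where }C_2=C_1+1\;.
\end{equation}

The second application gives polynomially many features whose span nearly contains all plane waves
of bounded frequency.

\begin{lemma}[Features]\label{lem:features}
For constants $R,\zeta>0$, we can efficiently construct a real feature map $\Psi$ with the following
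properties for both $Y=X$ and $Y=Z$. First, $\E|\Psi(Y)|^4\le K^{O(1)}$. Second, for every $v$ with
$|v|\le R$ there is a complex vector $c$ with $|c|\le e^{2R}$ and
$\|e^{\bi v\cdot Y}-c\cdot\Psi(Y)\|_2\le\zeta$.
\end{lemma}

\begin{proof}
Assume $\zeta\le1$, and let $j$ be a large constant. Apply Lemma~\ref{lem:subspace} with
$\Phi=(Z^{\otimes a})_{0\le a<4j}$ and $\tau=\xi^2\Delta^{-4j}$, where $\xi$ is a constant that is
small in terms of $j$. This gives a subspace $W$ of dimension $\Delta^{O(1)}$.
By~\eqref{eq:moments}, every unit vector $v\perp W$ satisfies
\[
\E[(T-T')(T+T'+Bv\cdot G)^a]=O_j(\xi)\qquad(0\le a<4j)\;.
\]
The left side is a linear combination of $\E[T^0],\dots,\E[T^{a+1}]$. Its coefficients are $O_j(1)$,
and the last one is $1$. By symmetry, it vanishes if $T$ is replaced by an independent copy of $T'$.
Induction on $a$ therefore gives $|\E[T^a]-\E[T'^a]|=O_j(\xi)\le1$ for all $a\le4j$. Hence
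$\|v\cdot Y\|_{4j}=O(\sqrt j)$, with a constant independent of $j$.

Now let $|v|\le R$, and write $v=v_1+v_2$ with $v_1\in W$ and $v_2\perp W$. Let $p_n(u)$ be the
Taylor polynomial of $e^{\bi u}$ of degree $n-1$, so that $|e^{\bi u}-p_n(u)|\le(e|u|/n)^n$. The
bound just proved and~\eqref{eq:moments} give
\[
\|e^{\bi v_2\cdot Y}-p_j(v_2\cdot Y)\|_4\le\Big(\frac{O(R)}{\sqrt j}\Big)^{j},\qquad
\|e^{\bi v_1\cdot Y}-p_n(v_1\cdot Y)\|_4\le\Big(\frac{O(R)\sqrt{n+\Delta}}{n}\Big)^{n}.
\]
Both are at most $\zeta/3$ for a large constant $j$ and some $n=O(\sqrt\Delta)$. By H\"older's
inequality, $p_n(v_1\cdot Y)\,p_j(v_2\cdot Y)$ is then within $\zeta$ of $e^{\bi v\cdot Y}$ in $L^2$.
This product equals $c\cdot\Psi(Y)$, where
\[
\Psi(y)=\big((P_Wy)^{\otimes a}\otimes y^{\otimes b}\big)_{a<n,\;b<j}\;,\qquad
|c|\le\sum_{a,b}\frac{R^{a+b}}{a!\,b!}\le e^{2R}\;.
\]
We write $P_Wy$ in an orthonormal basis of $W$. Then $\Psi$ has
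$\Delta^{O(\sqrt\Delta)}d^{O(1)}=K^{O(1)}$ coordinates. By~\eqref{eq:moments}, $\E|\Psi(Y)|^4$ obeys
a bound of the same form.
\end{proof}

\subsection{Finding Directions of Concentration}\label{ssec:directions}

We first show that a one-dimensional distribution which nearly satisfies the exchangeability identity
is close to the reference distribution.

\begin{lemma}\label{lem:onedim}
For all $C,\delta>0$ there is $\xi>0$ with the following property. Let $T,T'$ be independent real
random variables with $\E[T^2]\le C$ and $\|T'\|_q\le C\sqrt q$ for all $q\ge1$. Suppose that
$|\E[(T-T')e^{\bi b(T+T')}]|\le\xi$ for all $b\in[-1,1]$. Then every interval $\mathcal I$ satisfies
$\Pr[T\in\mathcal I]\le\Pr[\dist(T',\mathcal I)\le\delta]+\delta$.
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counterexamples with $\xi\to0$. By tightness, both laws converge
weakly along a subsequence. The limits satisfy the same moment bounds. Let $\psi$ and $\varphi$ be
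their characteristic functions. The second moments are bounded, so the derivatives of the
characteristic functions also converge pointwise. The hypothesis thus gives
$\psi'\varphi=\psi\varphi'$ on $[-1,1]$, and so $\psi=\varphi$ near $0$. It follows that the first
limit has moments of all orders, equal to those of the second. A subgaussian law is determined by its
moments, so the limits coincide. The L\'evy distance between $T$ and $T'$ therefore tends to $0$
along the subsequence, which is a contradiction.
\end{proof}

In the next lemma it is essential that $c(\delta)$ does not depend on the number of values of $A$.

\begin{lemma}[Correlated Direction]\label{lem:direction}
For every constant $\delta\in(0,1)$ there is $c(\delta)\in(0,1)$ with the following property. Let
$U\supseteq U_0$ be a known subspace, and let $A$ be a known real function of $X$ with a constant
number $n$ of values. Suppose that an unknown unit vector $v\perp U$ satisfies
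$\Pr[|v\cdot X-\theta_A|\le c(\delta)]\ge\delta$ for some unknown numbers $(\theta_a)$. Then we can
guess a unit vector $u\perp U$ with $u\cdot v\ge c(\delta)$.
\end{lemma}

\begin{proof}
Put $V=U^\perp$ and $s=s(\delta/8)$. We will take $c(\delta)\le s/2$. If $|v_i|>s$ for some $i$, then
one of the vectors $\pm P_Ve_i/|P_Ve_i|$ works, and we guess it. So assume $\|v\|_\infty\le s$.

Call a value $a$ \emph{good} if $\Pr[|T-\theta_a|\le s/2\mid A=a]\ge\delta/2$ and
$\E[T^2\mid A=a]\le4C_2/\delta$. By~\eqref{eq:U0} and Markov's inequality, $A$ is good with
probability at least $\delta/4$. By (R3), $\Pr[|T'-\theta_a|\le s]\le\delta/8$. So, conditioned on a
good value $a$, the conclusion of Lemma~\ref{lem:onedim} fails at accuracy $\min(s/2,\delta/8)$. Hence
there are $\xi>0$, depending only on $\delta$, and $b_a\in[-1,1]$ with
\[
\big|\E[(T-T')e^{\bi b_a(T+T')}\mid A=a]\big|\ge\xi\;.
\]
Replacing $T+T'$ by $v\cdot Z$ multiplies this expectation by $e^{-b_a^2B^2/2}$. For suitable complex
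numbers $\omega_a$ of modulus one, we therefore have
\[
\E[(T-T')q]\ge2\xi_1\;,\qquad\text{where}\quad
q=\sum_{a\text{ good}}\I[A=a]\,\omega_a\,e^{\bi b_av\cdot Z}
\]
and $\xi_1=\min(1,e^{-B^2/2}\xi\delta/8)$.

By~\eqref{eq:moments} and~\eqref{eq:U0}, there is $C_3\ge1$, depending only on $B$, such that
$\|u\cdot(X-X')\|_2\le C_3$ for all unit vectors $u\in V$. Apply Lemma~\ref{lem:features} with $R=1$
and $\zeta=\xi_1/(C_3\sqrt n)$, and let $\Phi=e^2\sqrt n\,(\I[A=a]\Psi(Z))_a$. Then there is
$\tilde q=c\cdot\Phi$ with $|c|\le1$ and $\|q-\tilde q\|_2\le\xi_1/C_3$. In particular,
$\|\tilde q\|_2\le2$. Compute $W$ from Lemma~\ref{lem:subspace} with $\sqrt\tau=\xi_1/6$. The vector
$g=\mathrm{Re}\,\E[(X-X')\tilde q]$ satisfies
\[
g\cdot v\ge\xi_1\;,\qquad|P_Vg|\le2C_3\;,\qquad|P_{W^\perp}g|\le\xi_1/2\;.
\]
So $g'=P_VP_Wg$ has $g'\cdot v\ge\xi_1/2$ and $|g'|\le3C_3$. It lies in the known subspace $P_VW$,
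which has dimension $O(\Delta)$. Set $c(\delta)=\min(s/2,\xi_1/(12C_3))$. A uniformly random unit
vector $u\in P_VW$ is within $c(\delta)$ of $g'/|g'|$ with probability $e^{-O(\Delta)}$. In that case
$u\cdot v\ge c(\delta)$.
\end{proof}

Inside a subspace of dimension $O(\Delta)$, we can guess an affine function at any scale.

\begin{lemma}\label{lem:cover}
Let $U$ be a known subspace of dimension $O(\Delta)$. Let $t$ be an unknown affine function with
$w_t\in U$ and $|w_t|\le Q$, where $Q$ is known. For constants $L,\lambda,\delta>0$, we can guess an
affine function $\ell$ with $w_\ell\in U$, $|w_\ell|\le\sqrt d\,Q$ and
$\Pr\big[|[\ell(X)]_L-[t(X)]_L|>\lambda\big]\le\delta$.
\end{lemma}

\begin{proof}
For $w_\ell\in U$, the set $\{x:|[\ell(x)]_L-[t(x)]_L|>\lambda\}$ is a Boolean combination of $O(1)$
halfspaces in $P_Ux$. As $\ell$ varies, these sets form a class of VC dimension $O(\Delta)$. By the
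$\eps$-net theorem~\cite{HW87,BEHW89}, with probability at least $1/2$, a sample of $O(\Delta)$
points from $\mu$ meets every such set of measure above $\delta$.

Cover $\R$ by $O(1)$ closed intervals, on each of which $[\cdot]_L$ varies by at most $\lambda$. For
each sample point $x$, guess an interval containing $t(x)$. All these guesses are right with
probability $e^{-O(\Delta)}$. Then solve a linear program for an affine function $\ell$ that maps each
point into its interval, and whose coordinates in an orthonormal basis of $U$ lie in $[-Q,Q]$. The
program is feasible because $t$ satisfies it. The set associated with any solution misses the sample,
so it has measure at most $\delta$.
\end{proof}

We now combine the last two lemmas. If $w_t$ is within distance $1$ of a known subspace, then either
we can guess $t$ much more accurately, or $t$ is rarely close to zero.

\begin{lemma}[Refinement]\label{lem:refine}
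For every constant $\delta\in(0,1/10]$ there is $\lambda=\lambda(\delta)\in(0,\delta]$ with the
following property. Let $U\supseteq U_0$ be a known subspace of dimension $O(\Delta)$. Let $t$ be an
unknown affine function with $|w_t|\le Q$ and $\dist(w_t,U)\le1$. We can guess an affine function
$\ell$ with $|w_\ell|\le\sqrt d\,Q+2$ such that $v=P_{U^\perp}(w_t-w_\ell)$ satisfies $|v|\le1$,
\begin{equation}\label{eq:refine}
\Pr\big[\,|[\ell(X)+v\cdot X]_1-[t(X)]_1|>\lambda\,\big]\le\delta\;,
\end{equation}
and at least one of the following:
\begin{enumerate}[label=(\alph*)]
\item $|v|\le\delta$ and $\Pr[|v\cdot X|>\delta]\le\delta$;
\item $\Pr[|\ell(X)+v\cdot X|\le2\lambda]\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{\delta^3/C_2}$, $L=\sqrt{2C_2/\delta}$, $c=c(\delta/2)$ and $\lambda=c\rho/3$.
By~\eqref{eq:U0}, condition (a) holds whenever $|v|\le\rho$. Also, $\Pr[|v\cdot X|>L]\le\delta/2$ for
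every $v\perp U$ with $|v|\le1$.

Start with $v=P_{U^\perp}w_t$. Apply Lemma~\ref{lem:cover} to $t(x)-v\cdot x$ with parameters $L+1$,
$\lambda$ and $\delta/2$, and call the result $\ell$. For $|z|\le L$ we have
$[a+z]_1=[[a]_{L+1}+z]_1$. Hence~\eqref{eq:refine} holds. The updates below preserve both the function
$\ell(x)+v\cdot x$ and the identity $v=P_{U^\perp}(w_t-w_\ell)$.

Suppose that (a) and (b) both fail. Then $|v|>\rho$. With probability at least $\delta/2$, we have
both $|\ell(X)+v\cdot X|\le2\lambda$ and $|v\cdot X|\le L$, and hence $|\ell(X)|\le L+1$. Let $A$ be
$[\ell(X)]_{L+1}$ rounded to the nearest multiple of $\lambda$. On the event just described,
$|v\cdot X+A|\le3\lambda\le c|v|$. Lemma~\ref{lem:direction}, applied to $v/|v|$, lets us guess a unit
vector $u\perp U$ with $u\cdot v\ge c\rho$. Replace $\ell(x)$ by $\ell(x)+c\rho\,u\cdot x$, and $v$ by
$v-c\rho\,u$. This decreases $|v|^2$ by at least $(c\rho)^2$.

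So (a) or (b) holds after at most $(c\rho)^{-2}$ updates, and we guess their number. The updates
change $w_\ell$ by at most $2$ in total, because $v$ stays in the unit ball.
\end{proof}

\subsection{Reaching the Right Scale}\label{ssec:scale}

The next lemma removes the assumption that $w_t$ is close to a known subspace. Its proof makes
polynomially many guesses, but it tests each one before using it.

\begin{lemma}\label{lem:scale}
There are constants $c_1\in(0,1/72]$ and $R_0\ge1$ with the following property. Let $t$ be an unknown
affine function with $|w_t|\le Q=2^{\poly(d)}$ and $\Pr[|t(X)|\le1]\ge1-c_1$. With high probability,
we can efficiently compute a subspace $U\supseteq U_0$ of dimension $O(\Delta)$ with
$\dist(w_t,U)\le R_0$.
\end{lemma}

\begin{proof}
Let $\mathsf H$ be the binary entropy function in nats. Choose $c_1\le1/72$ with
$C_1\mathsf H(6c_1)\le1/8$. Let $n=\lceil8C_1\ln(2K)\rceil$ and $\Lambda=\sqrt{12B}$. Call an affine
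function $\ell$ \emph{tight} if $\Pr[|\ell(X)|\le1]\ge1-3c_1$. We maintain a list of $n-1$ tight
functions, initially all zero. If their weight vectors are $w_j$, we set
\[
U=U_0+\mathrm{span}\{w_j\}\;,\qquad M=\Lambda^2I+\sum_jw_jw_j^T\;.
\]
Each iteration adds one function to the list and then removes one.

\medskip\noindent\textbf{Adding a function.}
Let $\delta=\min(c_1/2,1/(20\Lambda))$, $\lambda=\lambda(\delta)$ and $R_0=1/\lambda$. Suppose that
$\dist(w_t,U)>R_0$. Guess the power of two $\rho$ with $\dist(w_t,U)\in(\rho/2,\rho]$, for which there
are $\poly(d)$ choices. Apply Lemma~\ref{lem:refine} to $t/\rho$. We have $|t(X)/\rho|\le\lambda$ with
probability at least $1-c_1$. By~\eqref{eq:refine}, $|\ell(X)+v\cdot X|\le2\lambda$ with probability
at least $1-c_1-\delta$. So (b) fails, and (a) holds. It follows that $\ell'=\ell/(3\delta)$ satisfies
\[
\Pr[|\ell'(X)|\le1]\ge1-2c_1\;,\qquad
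\dist(w_{\ell'},U)\ge\frac{1/2-\delta}{3\delta}\ge2\Lambda\;,\qquad
|w_{\ell'}|\le\frac{\sqrt d\,Q+2}{3\delta}\;.
\]

We repeat this guess $K^{O(1)}$ times. We accept a candidate if its distance from $U$ is at least
$2\Lambda$, it obeys the norm bound, and an estimate of the first probability to accuracy $c_1/2$ is
at least $1-5c_1/2$. An accepted candidate is tight. If none is accepted, we stop and output $U$. In
that case $\dist(w_t,U)\le R_0$, except with probability $2^{-K}$. Otherwise we add one accepted
candidate, with weight vector $w$. This multiplies $\det M$ by
$1+w^TM^{-1}w\ge1+\dist(w,U)^2/\Lambda^2\ge5$.

\medskip\noindent\textbf{Removing a function.}
The list now consists of $n$ tight functions $\ell_1,\dots,\ell_n$. With probability at least $1/2$,
at most $6c_1n$ of the inequalities $|\ell_j(X)|\le1$ fail. There are at most $e^{\mathsf H(6c_1)n}$
index sets of at most that size. So there is a set $\mathcal J$ of at least $(1-6c_1)n$ indices for
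which the event
\[
\mathcal E=\{|\ell_j(X)|\le1\text{ for all }j\in\mathcal J\}
\]
has probability at least $e^{-\mathsf H(6c_1)n}/2$. The law of $X$ given $\mathcal E$ is
$2Ke^{\mathsf H(6c_1)n}$-dense. By Lemma~\ref{lem:second}, its covariance matrix has at most $n/4$
eigenvalues below $1/(2B)$. Let $S_0$ be the span of the corresponding eigenvectors. For
$j\in\mathcal J$,
\[
\dist(w_j,S_0)^2\le2B\,\var[\ell_j(X)\mid\mathcal E]\le2B\;.
\]
Adjoining the vectors $w_j$ with $j\notin\mathcal J$ gives a subspace $S$ of dimension at most $n/3$
with $\dist(w_j,S)^2\le2B$ for all $j$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with columns $w_j$. By the
Eckart--Young theorem, $\sum_{i>\dim S}\sigma_i^2\le2Bn$. Therefore
\[
\sum_{j=1}^nw_j^TM^{-1}w_j=\sum_i\frac{\sigma_i^2}{\Lambda^2+\sigma_i^2}
\le\frac n3+\frac{2Bn}{\Lambda^2}=\frac n2\;.
\]
We remove a function with $w_j^TM^{-1}w_j\le1/2$. This multiplies $\det M$ by
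$1-w_j^TM^{-1}w_j\ge1/2$.

\medskip
Each iteration multiplies $\det M$ by at least $5/2$. Since $1\le\det M\le2^{\poly(d,\Delta)}$, the
process stops after $K^{O(1)}$ iterations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Every halfspace on the hypercube has a representation with integer coefficients of size
$2^{O(d\log d)}$~\cite{MTT61}. So $F=\sign(t)$, where $1\le|t(x)|\le2^{\poly(d)}$ on the hypercube and
$|w_t|\le2^{\poly(d)}$. Assume $\delta_0\le1$, and let $\delta=\min(1/(10R_0),c_1\delta_0/28)$.

We define $g$ in rounds. We maintain a region $\mathcal R$ on which $g$ is not yet defined, initially
the whole space. If $\mu(\mathcal R)\le\delta_0/2$, we set $g=0$ on $\mathcal R$ and stop. Otherwise
$\mu$ conditioned on $\mathcal R$ is $(2K/\delta_0)$-dense, and we can sample from it by rejection.
Within a round, all probabilities and all applications of the lemmas refer to this conditional
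distribution.

Guess the least $\rho\in\{1,2,4,\dots\}$ with $\Pr[|t(X)|\le\rho]\ge1-c_1$. Apply
Lemma~\ref{lem:scale} to $t/\rho$, and then Lemma~\ref{lem:refine} to $t'=t/(\rho R_0)$ with parameter
$\delta$. The choice of $\rho$ ensures that
\begin{equation}\label{eq:far}
\Pr[|t'(X)|>5\delta]\ge\Pr[|t(X)|>\rho/2]\ge c_1\;.
\end{equation}

\noindent\textbf{Case (a).}
Outside an event of probability $2\delta$, the values $[\ell(X)]_1$ and $[t'(X)]_1$ differ by at most
$2\delta$. Set $g=\sign(\ell)$ on $\mathcal R\cap\{|\ell|>2\delta\}$. This agrees with $F$ outside the
exceptional event. Continue with $\mathcal R\cap\{|\ell|\le2\delta\}$. By~\eqref{eq:far}, the measure
of $\mathcal R$ is multiplied by at most $1-c_1+2\delta\le1-c_1/2$.

\medskip\noindent\textbf{Case (b).}
Let $L=\sqrt{C_2/\delta}$, and let $A$ be $[\ell(X)]_{L+1}$ rounded to the nearest multiple of
$\lambda$. Outside an event of probability $3\delta$, we have $|v\cdot X|\le L$ and
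$|\ell(X)+v\cdot X|>2\lambda$, and the event in~\eqref{eq:refine} does not occur. Then
$F(X)=\sign(\ell(X)+v\cdot X)$. Moreover, $A+v\cdot X$ has the same sign and has absolute value at
least $\lambda$. Thus
\[
F(X)=[(A+v\cdot X)/\lambda]_1\;.
\]
For each of the $O(1)$ values $a$ of $A$, extend $z\mapsto[(a+z)/\lambda]_1$ from $[-L,L]$ to a
Lipschitz function of period $4L$ by reflection. A Fej\'er mean $p_a$ of constant degree approximates
it uniformly within $\delta$ and takes values in $[-1,1]$. Set $g(x)=p_a(v\cdot x)$ on
$\mathcal R\cap\{A=a\}$, and stop.

\medskip
There are $O(1)$ rounds, and we guess which alternative occurs in each. The function $g$ has the
form~\eqref{eq:simple}, and its sets are determined by the guessed functions $\ell$. A round
contributes at most $7\delta\mu(\mathcal R)$ to $\E|F(X)-g(X)|$. The total is therefore at most
$\delta_0/2+14\delta/c_1\le\delta_0$.
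\end{proof}

\section{Concrete Learning Results}\label{sec:concrete}

\subsection{Learning Functions of Halfspaces with Weighted Errors}\label{ssec:weighted}

\begin{lemma}[Weak Learner]\label{lem:weak}
Fix constants $k$ and $\delta>0$. Suppose that we can sample pairs $(X,y)$ with $y\in\{\pm1\}$, that
the law of $X$ is $K$-dense, and that $\E[yF(X)]\ge\delta$ for some $F\in\mathcal C_k$. Except with
probability $2^{-K}$, we can efficiently find a function $g$ with values in $[-1,1]$ and
$\E[yg(X)]\ge K^{-O(1)}$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:structure} with $\delta_0=\delta/(2k)$ to each of the $k$ halfspaces.
Substitute the approximations into the multilinear extension of the Boolean function that combines
them. This extension is $1$-Lipschitz in each variable on $[-1,1]^k$, so the result is within
$\delta/2$ of $F$ in $L^1$. It again has the form~\eqref{eq:simple}, with a larger constant and with
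intersections of the guessed sets. Hence one such intersection $A$, which we guess, satisfies
\[
\big|\E[y\,\I[X\in A]\,e^{\bi v\cdot X}]\big|\ge c
\]
for a constant $c>0$ and some $v$ with $|v|=O(1)$.

Apply Lemma~\ref{lem:features} with $\zeta=c/2$. Some coordinate $\Psi_j$ then has
$|\E[y\,\I[X\in A]\,\Psi_j(X)]|\ge\beta$, where $\beta=K^{-O(1)}$. Clipping $\Psi_j$ at level $L$
changes this by at most $\E[\Psi_j^2]/L$, which is at most $\beta/2$ for some $L=K^{O(1)}$. So we can
guess a suitable function of the form $g=\pm\I[x\in A]\,[\Psi_j(x)]_L/L$. Repeat the guess $K^{O(1)}$
times, and return the candidate with the largest estimated correlation.
\end{proof}

For a pair $(X,z)$ with $z\in[-1,1]$, the \emph{weighted error} of a $\pm1$-valued function $h$ is
\[
\err(h)=\E\big[\,|z|\;\I[h(X)\ne\sign(z)]\,\big]\;.
\]

\begin{proposition}\label{prop:weighted}
Fix $k$ and $\gamma>0$, and suppose that the law of $X$ is $K_0$-dense. In time
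$\poly(d,K_0,1/\eps)$, we can find $h$ with
$\err(h)\le(1+\gamma)\min_{F\in\mathcal C_k}\err(F)+\eps$, except with probability $\eps^2$.
\end{proposition}

\begin{proof}
We use the potential function of Kalai and Kanade~\cite{KK09}. Let $y=\sign(z)$. Let $\phi(u)=1-u$ for
$u\le0$ and $\phi(u)=e^{-u}$ for $u\ge0$. We maintain a real function $H$, initially zero, and put
\[
h=\sign(H)\;,\qquad\omega=|z|\min(1,e^{-yH(X)})=-|z|\,\phi'(yH(X))\;.
\]
The potential $\E[|z|\phi(yH(X))]$ is nonnegative and starts at most at $1$. Suppose that $|g|\le1$ and
$\E[\omega yg(X)]\ge\beta$. Since $\phi'$ is $1$-Lipschitz, replacing $H$ by $H+\beta g$ decreases the
potential by at least $\beta^2/2$.

We claim that we can find such a $g$, for a fixed inverse polynomial $\beta$, whenever
$\err(h)>(1+\gamma)\err(F)+\eps$ for some $F\in\mathcal C_k$. If $\E[\omega yh(X)]\le-\eps$, take
$g=-h$. Otherwise, since $\omega=|z|$ wherever $h$ errs,
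\[
2\,\err(h)=\E[\omega(1-yh(X))]\le\E[\omega]+\eps\;.
\]
Thus $\E[\omega]\ge2(1+\gamma)\err(F)+\eps$, and consequently
\[
\E[\omega yF(X)]\ge\E[\omega]-2\,\err(F)\ge\frac\gamma{1+\gamma}\,\E[\omega]\;.
\]
Accept each example with probability $\omega$. The accepted examples have a $(K_0/\eps)$-dense
marginal, and their correlation with $F$ is at least $\gamma/(1+\gamma)$. Lemma~\ref{lem:weak}, with
$K$ a large multiple of $dK_0/\eps$, supplies $g$. This proves the claim.

In each round we estimate $\E[\omega yg(X)]$ to accuracy $\beta/4$ for both candidates. If an estimate
is at least $3\beta/4$, we update with step $\beta/2$. Otherwise we output $h$, which is correct by the
claim. There are $O(1/\beta^2)$ rounds.
\end{proof}

\subsection{Learning Single Neurons with Adversarial Labels}\label{ssec:neurons}

Let $\mathcal G_k$ be the class of real functions $g$ on the hypercube such that every set
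$\{g>a\}$ is a Boolean combination of $k$ halfspaces. All monotone neurons belong to $\mathcal G_1$.
A neuron whose activation has $r$ monotone pieces belongs to $\mathcal G_{2r}$. A ReLU network with
$r$ units is affine on each of at most $2^r$ polyhedra defined by $r$ inequalities, so it belongs to
$\mathcal G_k$ with $k=(r+1)2^r$.

\begin{theorem}[General Approximation Scheme]\label{thm:general}
Fix $B$, $s$, $k$ and $\gamma>0$. Suppose that we can sample from a $(B,s)$-regular distribution
$\nu$, and from a distribution $\D$ on $\{\pm1\}^d\times[-L,L]$ with a $K_0$-dense marginal. In time
$\poly(d,K_0,L,1/\eps)$, we can with high probability find $h$ with
\[
\E[(h(x)-y)^2]\le(1+\gamma)\inf_{g\in\mathcal G_k}\E[(g(x)-y)^2]+\eps\;.
\]
\end{theorem}

\begin{proof}
After rescaling $y$ and $\eps$, assume that $y\in[0,1]$ and $\gamma\le1$. Let $n\ge4/\eps$ be a
sufficiently large integer, and let $a_j=(j-1/2)/n$ for $j\in[n]$. For $b\in\{0,1\}^n$, define
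\[
\mathcal L(b,y)=y^2+\frac2n\sum_jb_j(a_j-y)\;.
\]
If $b$ consists of $i$ ones followed by zeros, then $\mathcal L(b,y)=(i/n-y)^2$. Since the $a_j$
increase, every $b$ satisfies
\begin{equation}\label{eq:rearrange}
\mathcal L(b,y)\ge\Big(\frac1n\sum_jb_j-y\Big)^2\;.
\end{equation}
Let $b^y_j=\I[y\ge a_j]$. Then
\begin{equation}\label{eq:mixture}
\mathcal L(b,y)=\mathcal L(b^y,y)+\frac2n\sum_j|y-a_j|\;\I[b_j\ne b_j^y]\;,
\qquad\mathcal L(b^y,y)\ge0\;.
\end{equation}

For each $j$, apply Proposition~\ref{prop:weighted} with $z=y-a_j$ and additive error $1/n$. Let
$h_j$ be the resulting classifier, recoded to take values in $\{0,1\}$. Output $h=\frac1n\sum_jh_j$.

Fix $g\in\mathcal G_k$, and let $g_j=\I[g>a_j]$, which is a function of $k$ halfspaces.
By~\eqref{eq:rearrange} and~\eqref{eq:mixture},
\[
\E[(h(x)-y)^2]\le\E\big[\mathcal L((h_j(x))_j,y)\big]
\le(1+\gamma)\,\E\big[\mathcal L((g_j(x))_j,y)\big]+\frac2n\;.
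\]
The vector $(g_j(x))_j$ consists of ones followed by zeros, and its average is within $1/(2n)$ of
$g(x)$ clipped to $[0,1]$. Hence $\mathcal L((g_j(x))_j,y)\le(g(x)-y)^2+1/n$. The total additive error
is at most $4/n\le\eps$.
\end{proof}

\subsection{Regularity of High-Temperature Ising Models}\label{ssec:ising}

The next fact is the Poincar\'e inequality of Eldan, Koehler and Zeitouni, applied to linear
functions.

\begin{fact}[\cite{EKZ22}]\label{fact:ekz}
If $0\preceq J\preceq\kappa I$ with $\kappa<1$, then for every external field the Ising model
satisfies $\cov(X)\preceq I/(1-\kappa)$.
\end{fact}

Adding a multiple of $I$ to $J$ does not change the model, so the fact applies whenever the spectral
width is at most $\kappa$. The Hessian of $v\mapsto\ln\E[e^{v\cdot X}]$ is the covariance matrix of
the model with field $\theta+v$. Therefore
\begin{equation}\label{eq:subg}
\E[e^{v\cdot(X-\E X)}]\le e^{|v|^2/(2(1-\kappa))}\;.
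\end{equation}

\begin{lemma}\label{lem:ising}
An Ising model of spectral width at most $\kappa<1$, in which every coordinate has variance at least
$\sigma^2$, is $(B,s)$-regular for some $B$ and $s$ that depend only on $\kappa$ and $\sigma$.
\end{lemma}

\begin{proof}
Assume $0\preceq J\preceq\kappa I$. The second part of (R1) is~\eqref{eq:subg}.

For (R2), note that $|x+x'|^2=2d+2x\cdot x'$ on the hypercube. Given $X+X'+BG=z$, the pair $(X,X')$ is
therefore an Ising model with field $(\theta+z/B^2,\,\theta+z/B^2)$ and interaction matrix
\[
\begin{pmatrix}J&-I/B^2\\-I/B^2&J\end{pmatrix}.
\]
Its spectral width is at most $\kappa+2/B^2$, which is at most $(1+\kappa)/2$ for large $B$. By
symmetry, $X-X'$ has conditional mean zero. Now apply~\eqref{eq:subg} to this model and the vector
$(v,-v)$.

For the remaining properties we use the Hubbard--Stratonovich transformation. Let
$H=\theta+JX+J^{1/2}G$. By Bayes' rule, the conditional law of $X$ given $J^{1/2}X+G$ is proportional
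to $e^{H\cdot x}$. So, given $H$, the coordinates of $X$ are independent with variances
$\mathrm{sech}^2(H_i)$. Fact~\ref{fact:ekz} gives $\var[H_i]\le2/(1-\kappa)$. If $|\E H_i|=a$, then by
Chebyshev's inequality one value of $X_i$ has probability at most $4\var[H_i]/a^2+e^{-a}$. Both values
have probability at least $\sigma^2/4$. Hence $\E[H_i^2]\le C$ for some $C=C(\kappa,\sigma)$. It
follows that
\[
\cov(X)\succeq\E[\cov(X\mid H)]\succeq\tfrac12\,\mathrm{sech}^2(\sqrt{2C})\,I\;,
\]
which completes (R1).

Finally, let $|v|=1$ and $L=\sqrt{4C/\delta}$. The sum $\sum_iv_i^2\,\I[|H_i|>L]$ has expectation at
most $\delta/4$. So, with probability at least $1-\delta/2$, we have
$\var[v\cdot X\mid H]\ge\mathrm{sech}^2(L)/2$. For such $H$, the Berry--Esseen theorem gives
\[
\Pr[|v\cdot X-a|\le s\mid H]=O\big((s+\|v\|_\infty)\cosh L\big)\;.
\]
This is at most $\delta/2$ if $\|v\|_\infty\le s$ and $s$ is small enough. This proves (R3).
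\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} with $k=K_0=1$ and with $\nu$ equal to the marginal of $\D$. This
marginal is regular by Lemma~\ref{lem:ising}. We sample from it by discarding labels, so the algorithm
never needs $J$ or $\theta$.
\end{proof}

\section{SQ Hardness beyond the Threshold}\label{sec:hard}

This section proves Theorem~\ref{thm:hard}. Its notation is independent of the previous two sections.

\subsection{Construction of a Univariate Noise Function}\label{ssec:univariate}

As in~\cite{DKRS22}, the positive labels sit on an arithmetic progression of Hamming weights. We keep
the binomial marginal fixed and modify only the conditional law of the label.

\begin{lemma}\label{lem:noise}
Fix $\eta,\zeta\in(0,1/2)$, and let $k$ be sufficiently large. There are an integer $m>k$, a number
$p\in(0,1/2)$, a set $\mathcal I\subseteq\{0,\dots,m\}$ of odd size $O(k^{3/4})$, and a function
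$q:\{0,\dots,m\}\to[0,1]$ such that, for $\Sigma\sim\mathrm{Bin}(m,1/2)$:
\begin{enumerate}
\item $q=1$ on $\mathcal I$, and $q\le\eta$ outside $\mathcal I$;
\item $\E[q(\Sigma)\,\I[\Sigma\notin\mathcal I]]\le\zeta p$;
\item $\E[(q(\Sigma)-p)\Sigma^j]=0$ for $0\le j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=k^{-2/3}$, $r=\lceil2/\eta\rceil$ and $\zeta'=\zeta/4$. We fix $k$ and let $n\to\infty$.
Put $m=4n^2$, $a=\lfloor\lambda n\rfloor$ and $u=(\Sigma-m/2)/n$. Let
$\mathcal I=\{m/2+la: l\in\mathbb Z,\ |l|\le k^{3/4}\}$. Define $q_0$ to be $1$ on $\mathcal I$, to be
$1/r$ on $m/2+la+\{0,\dots,r-1\}$ for each $|l|>k^{3/4}$, and to be $0$ elsewhere.

Let $\varphi$ be the standard Gaussian density. The local limit theorem and dominated convergence give
\[
a\,\E[q_0(\Sigma)u^j]\longrightarrow\sum_{l\in\mathbb Z}\lambda\,\varphi(l\lambda)(l\lambda)^j\;.
\]
By Poisson summation, for $j\le k$ the limit differs from the $j$th Gaussian moment by at most
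\[
\sum_{l\ne0}|\mathrm{He}_j(2\pi l/\lambda)|\,e^{-2\pi^2l^2/\lambda^2}\le\tfrac12e^{-k^{4/3}}\;.
\]
Here we used the bound $|\mathrm{He}_j(z)|\le(|z|+j)^j$ on the Hermite polynomials. The moments of $u$
converge to the Gaussian moments, and $\E[u^j\,\I[\Sigma\in\mathcal I]]\to0$. So, for large $n$, the
numbers
\[
b_j=(1+\zeta')\E[u^j]-a\,\E[q_0(\Sigma)u^j]-\zeta'\,\E[u^j\,\I[\Sigma\notin\mathcal I]]
\qquad(0\le j\le k)
\]
have absolute value at most $e^{-k^{4/3}}$.

Let $\mathcal E$ be the event that $|u|\le1$ and $\Sigma\notin\mathcal I$. The Gram matrix
$(\E[u^{i+j}\,\I[\mathcal E]])_{0\le i,j\le k}$ converges to
$(\int_{-1}^1z^{i+j}\varphi(z)\,dz)_{i,j}$. The limit has least eigenvalue at least $e^{-O(k)}$,
because the orthonormal Legendre polynomials of degree at most $k$ have coefficients of size
$e^{O(k)}$. Hence there is a polynomial $R$ of degree at most $k$ with
$\E[R(u)u^j\,\I[\mathcal E]]=b_j$ for all $j\le k$, and with
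$|R|\le e^{O(k)-k^{4/3}}\le\zeta'$ on $[-1,1]$. Set
\[
q=q_0+\frac{\zeta'\,\I[\Sigma\notin\mathcal I]+R(u)\,\I[\mathcal E]}{a}\;,\qquad
p=\frac{1+\zeta'}{a}\;.
\]
Property 3 holds by the choice of $b_j$. Outside $\mathcal I$ we have
$0\le q\le1/r+2\zeta'/a\le\eta$, which gives Property~1. Finally,
\[
a\,\E[q(\Sigma)\,\I[\Sigma\notin\mathcal I]]
\le\sum_{|l|>k^{3/4}}\lambda\,\varphi(l\lambda)+2\zeta'+o(1)\le\zeta\;,
\]
because $\lambda k^{3/4}=k^{1/12}$ is large. This gives Property 2.
\end{proof}

\begin{fact}[{\cite[Lemma 4.4]{DKRS22}}]\label{fact:poly}
For every $\mathcal I\subseteq\{0,\dots,m\}$ of odd size, there is a real polynomial $P$ of degree
$O(|\mathcal I|)$ with $P=1$ on $\mathcal I$ and $P\le0$ on $\{0,\dots,m\}\setminus\mathcal I$.
\end{fact}

\subsection{Construction of the Ising Model}\label{ssec:gadget}

Fix $D\ge1$. Let $\mathcal T$ be the family of subsets of $[N]$ of size at most $D$, including the
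empty set, and let $M=|\mathcal T|$. The Veronese image of $z\in\{0,1\}^N$ is the vector
$V(z)\in\{\pm1\}^{\mathcal T}$ with $V(z)_T=2\prod_{i\in T}z_i-1$. In particular, $V(z)_\emptyset=1$.

\begin{lemma}\label{lem:gadget}
Fix $\kappa>1$ and $D$, and let $N\to\infty$. There is an Ising model $\nu$ on $d=M^{13}+M$
coordinates, with zero field and spectral width at most $\kappa$, and with $M$ distinguished
coordinates $r=(r_T)_{T\in\mathcal T}$ that behave as follows. Each of the $2^{N+1}$ values $\pm V(z)$
of $r$ has probability $(1\pm o(1))2^{-N-1}$. All other values together have probability at most
$e^{-M}$.
\end{lemma}

\begin{proof}
For bits $a,b,c$, the penalty $ab-2(a+b)c+3c$ is zero if $c=ab$, and is at least one otherwise. For
each $T\in\mathcal T$ with $|T|\ge2$, let $i=\max T$, and form this penalty for the bits indexed by
$T\setminus\{i\}$, $\{i\}$ and $T$. Add the penalties, write the bit indexed by $T$ as $(1+s_T)/2$,
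and multiply every term that is linear in $s$ by $s_\emptyset$. We obtain an even quadratic polynomial
$H(s)$ whose coefficients have total absolute value $O(M)$. It vanishes at the points $\pm V(z)$, and
is at least one at every other point of $\{\pm1\}^{\mathcal T}$.

Fix $\beta\in(1,\kappa)$, and let $m_*>0$ solve $m_*=\tanh(\beta m_*)$. For each $T$, introduce a block
of $n=M^{12}$ coordinates with average $\bar x_T$, and one further coordinate $r_T$. Put
$s_T=\bar x_T/m_*$, and define
\[
\nu\propto\exp\Big(\sum_T\frac{\beta n}2\,\bar x_T^2+\Theta\Big)\;,\qquad
\Theta=-M^2H(s)+M^2\sum_T(r_Ts_T-1)\;.
\]
This is an Ising model with zero field. The interaction matrix of the first sum has eigenvalues $0$
and $\beta$. Each $s_T$ is a linear form of norm $O(n^{-1/2})$, so the interaction matrix of $\Theta$
has norm $O(M^3/\sqrt n)=o(1)$. The spectral width is thus $\beta+o(1)\le\kappa$.

Let $\nu_0$ be the model without $\Theta$. Under $\nu_0$, the blocks are independent Curie--Weiss
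models and $r$ is uniform. The function $a\mapsto\beta a^2/2+\mathsf H((1+a)/2)$ attains its maximum on
$[-1,1]$ exactly at $\pm m_*$, and its second derivative is negative there. The standard entropy
bounds on binomial coefficients give
\[
\Pr_{\nu_0}\big[\,\big||s_T|-1\big|>M^{-4}\big]\le O(n^2)\,e^{-\Omega(nM^{-8})}=e^{-\Omega(M^4)}\;.
\]
So, outside an event of $\nu_0$-probability $e^{-\Omega(M^4)}$, the vector $s$ is within $M^{-4}$ of
some $\sigma\in\{\pm1\}^{\mathcal T}$ in every coordinate. By symmetry, each pair $(\sigma,r)$ has
$\nu_0$-probability $(1-o(1))4^{-M}$. On the corresponding event,
\[
\Theta=-M^2\big(H(\sigma)+2\,|\{T:r_T\ne\sigma_T\}|\big)\pm O(1/M)\;.
\]
Hence each pair with $r=\sigma=\pm V(z)$ contributes $(1\pm o(1))4^{-M}$ to $\E_{\nu_0}[e^\Theta]$,
and all other pairs together contribute $O(e^{-M^2})$. Since $\Theta=O(M^3)$ everywhere, the
exceptional event contributes $e^{-\Omega(M^4)}$. Normalizing proves the lemma.
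\end{proof}

\subsection{SQ Hardness of Learning a Single Neuron with Massart Noise}\label{ssec:sq}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:noise} with $\zeta=1/(20\alpha)$ and a large constant $k$, and set $\eps=p/20$.
Take $P$ from Fact~\ref{fact:poly}, of degree at most $D=O(k^{3/4})$. Take $\nu$ from
Lemma~\ref{lem:gadget}. Then $d\le N^{O(k^{3/4})}$, so we can choose $k$ such that
$d^{3c}=o(N^{k+1})$.

\medskip\noindent\textbf{The hard instances.}
For $S\subseteq[N]$ with $|S|=m$, put $\Sigma_S(z)=\sum_{i\in S}z_i$. On $\{0,1\}^N$, expand
$P(\Sigma_S(z))=\sum_Tc_T\prod_{i\in T}z_i$, where $T\subseteq S$ and $|T|\le D$. Define
\[
\ell_S=(u_0+1)\sum_Tc_T\,\frac{1+r_T}2-1-C(1-r_\emptyset)\;,
\]
where the constant $C$ is so large that $\ell_S<0$ whenever $r_\emptyset=-1$. The neuron $f(\ell_S)$
equals $\I[\Sigma_S(z)\in\mathcal I]$ when $r=V(z)$, and equals $0$ when $r=-V(z)$. Its range is a
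finite set that does not depend on $N$.

Let $\D_S$ have marginal $\nu$ and the following labels. If $r=V(z)$, the label is Bernoulli with mean
$q(\Sigma_S(z))$. Otherwise it is $f(\ell_S)$. By Properties 1 and 2 of Lemma~\ref{lem:noise}, this is
an $\eta$-Massart instance with $\opt\le\zeta p$. Thus $\alpha\cdot\opt+\eps\le p/10$. Let $\D_0$ have
marginal $\nu$, with a Bernoulli label of mean $p$ when $r=V(z)$ for some $z$, and with label $0$
otherwise.

\medskip\noindent\textbf{A query distinguishes few instances.}
Each $m$-subset of $[N]$ shares more than $k$ elements with $O(N^{m-k-1})$ others. A greedy choice
gives a family $\mathcal S$ of $\Omega(N^{k+1})$ such subsets whose pairwise intersections have size
at most $k$. Let $q_S(z)=q(\Sigma_S(z))-p$. This function is symmetric in the coordinates of $S$. By
Property~3, its Fourier expansion involves only subsets of $S$ of size greater than $k$. The functions
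$q_S$ with $S\in\mathcal S$ are therefore orthogonal under the uniform distribution, and they have norm
at most $1$.

For a query $\phi$, let
\[
\psi(z)=2^N\,\E_\nu\big[(\phi(x,1)-\phi(x,0))\,\I[r=V(z)]\big]\;.
\]
By Lemma~\ref{lem:gadget}, $|\psi|\le2$ and
\[
\big|\E_{\D_S}[\phi]-\E_{\D_0}[\phi]\big|\le\big|\E_z[\psi(z)q_S(z)]\big|+2e^{-M}\;,
\]
where $z$ is uniform. By Bessel's inequality, this exceeds $d^{-c}$ for only $O(d^{2c})$ sets
$S\in\mathcal S$.

\medskip\noindent\textbf{The output has large error.}
Consider an algorithm that makes at most $d^c$ queries of tolerance at least $d^{-c}$. Fix its random
bits, answer every query according to $\D_0$, and let $h$ be its output. Let $\bar h$ be $h$ clipped to
$[0,1]$. Add one more query,
\[
\phi_h(x,y)=(\bar h(x)-y)^2\,\I[y\in\{0,1\}]\;.
\]
For all but $O(d^{3c})=o(|\mathcal S|)$ sets $S$, the answers to all these queries are valid for
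$\D_S$. For such $S$, the squared error of $h$ on $\D_S$ is at least
\[
\E_{\D_S}[\phi_h]\ge\E_{\D_0}[\phi_h]-d^{-c}\ge\big(\tfrac12-o(1)\big)\,p(1-p)-d^{-c}>p/10\;.
\]
Now average over the random bits. For some $S$, the algorithm fails on $\D_S$ with probability
$1-o(1)$ against the oracle that answers according to $\D_0$ whenever this is valid.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Under the uniform distribution on the hypercube, and under non-degenerate Ising models below the
spectral threshold, the optimal squared error of a monotone neuron can be approximated within any
factor larger than one in polynomial time. Above the threshold, no constant factor is achievable by
efficient SQ algorithms, even with Massart noise.

Several questions remain. The exponent of our running time depends on $\gamma$, and the compactness
argument in Lemma~\ref{lem:onedim} gives no explicit bound on it. Our hypothesis is not itself a
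neuron, so a proper approximation scheme would be a further step. Lemma~\ref{lem:cover} uses
individual examples, and an SQ version of it would be needed to place both sides of the threshold in
the same model. Finally, we do not know whether the lower bound on the coordinate variances can be
dropped. Without it, Lemma~\ref{lem:second} fails even for product distributions.

\begin{thebibliography}{DFTWW15}

\bibitem[BEHW89]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.

\bibitem[CGMV26]{CGMV26}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan.
Low-degree learning from localization schemes. arXiv:2604.06109.

\bibitem[CKSV25]{CKSV25}
G.~Chandrasekaran, A.~R. Klivans, K.~Stavropoulos, and A.~Vasilyan.
A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube.
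arXiv:2511.07244.

\bibitem[DFTWW15]{DFTWW15}
D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan, and K.~Wimmer.
Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.

\bibitem[DIM26]{DIM26}
I.~Diakonikolas, G.~Iakovidis, and M.~Ma.
Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815.

\bibitem[DK22]{DK22}
I.~Diakonikolas and D.~M. Kane.
Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}, 2022.

\bibitem[DKM26]{DKM26}
I.~Diakonikolas, D.~M. Kane, and M.~Ma.
Robust learning of multi-index models under logconcave distributions via weak partial learners.
arXiv:2610.41961.

\bibitem[DKRS22]{DKRS22}
I.~Diakonikolas, D.~M. Kane, L.~Ren, and Y.~Sun.
SQ lower bounds for learning single neurons with Massart noise. arXiv:2210.09949.

\bibitem[DPT21]{DPT21}
I.~Diakonikolas, J.~Park, and C.~Tzamos.
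ReLU regression with Massart noise. \emph{NeurIPS}, 2021.

\bibitem[EGJK16]{EGJK16}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger.
Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast
rankings. \emph{J. R. Stat. Soc. B}, 2016.

\bibitem[EKZ22]{EKZ22}
R.~Eldan, F.~Koehler, and O.~Zeitouni.
A spectral condition for spectral gap: fast mixing in high-temperature Ising models.
\emph{Probab. Theory Related Fields}, 2022.

\bibitem[GKK24]{GKK24}
A.~Galanis, A.~Kalavasis, and A.~V. Kandiros.
On sampling from Ising models with spectral constraints. \emph{RANDOM}, 2024.

\bibitem[HW87]{HW87}
D.~Haussler and E.~Welzl.
$\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.

\bibitem[IMR14]{IMR14}
R.~Impagliazzo, C.~Moore, and A.~Russell.
An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.}, 2014.

\bibitem[KK09]{KK09}
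A.~T. Kalai and V.~Kanade.
Potential-based agnostic boosting. \emph{NeurIPS}, 2009.

\bibitem[Kun24]{Kun24}
D.~Kunisky.
Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy
approximation. \emph{SODA}, 2024.

\bibitem[LWY27]{LWY27}
Z.~Liu, Z.~Wang, and Y.~Yan.
A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

\bibitem[MSTX19]{MSTX19}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie.
Combinatorial algorithms for optimal design. \emph{COLT}, 2019.

\bibitem[MTT61]{MTT61}
S.~Muroga, I.~Toda, and S.~Takasu.
Theory of majority decision elements. \emph{J. Franklin Inst.}, 1961.

\bibitem[RV26]{RV26}
A.~Risteski and T.-D. Vuong.
A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

\bibitem[Ste86]{Ste86}
C.~Stein.
\emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.

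\bibitem[WZDD23]{WZDD23}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning a single neuron via sharpness. \emph{ICML}, 2023.

\bibitem[WZDD25]{WZDD25}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone single-index models. \emph{NeurIPS}, 2025.

\bibitem[ZWDD25]{ZWDD25}
N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas.
Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}, 2025.

\end{thebibliography}

\end{document}
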